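\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\begin{document}
\title{Covariate Shift Costs a Nearly Linear Factor in Every Estimation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that a problem can be learned to error $\eps$ from $m$ examples, and that the test distribution may now outweigh the training distribution by a factor of $w$. Pagnoni, Gramatovici and Liu showed that a polynomial increase in data suffices, with a degree that depends on the problem, and asked what increase is unavoidable. We show that the degree is one. For every input space, every noise model and every loss that is a power of a bounded metric, $O(wm\log^3(w/\eps))$ source examples and $O(m\log^3(w/\eps))$ unlabeled target examples give target error $O(\eps)$. The density ratio is unknown and need not have any structure. The factor $w$ is necessary for every problem that has an uninformative input. We also find the limits of this law. With substantially fewer than $m$ target examples, the worst-case cost jumps to $\tilde\Theta(wm^2)$. A finite loss either obeys the law or admits problems of arbitrarily high degree in $w$. Our reduction takes exponential time, and no efficient black-box reduction can lower the degree in general.
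\end{abstract}

\section{Introduction}

\subsection{Problem Setting}
Predictors are often used on a population other than the one that supplied their training data. A utility may need the upper quantiles of demand during a heat wave, although most of its records come from mild days. The relation between weather and demand is fixed, but the frequencies of the inputs differ. This form of Domain Adaptation (DA) is called covariate shift. Its standard assumption is that the target distribution $Q$ and the source distribution $P$ satisfy $Q\le wP$ for some $w\ge1$.

Pagnoni, Gramatovici and Liu \cite{PGL} proposed to measure the cost of the shift against the cost of the underlying learning problem, whatever that problem may be. If $m(\eps)$ examples suffice for error $\eps$ without shift, then $m(\eps/w)$ suffice with it. When $m(\eps)=\eps^{-\kappa}$, this multiplies the data by $w^\kappa$, and in nonparametric problems $\kappa$ typically grows with the dimension. For discrete distributions of bounded variance they lowered the degree to two, by estimating both distributions and applying rejection sampling. They left open the general, algorithm-independent cost.

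If $dQ/dP$ were known, rejection sampling would cost a factor $O(w)$ \cite{Zad}. On a large domain, however, the ratio cannot be estimated from a moderate sample \cite{BU}. If labels are noiseless, boosting gives a factor $\tilde O(w)$ without the ratio \cite{Fre,Keg}. Under general noise, however, the learner does not see where a hypothesis errs, so it can neither boost nor validate in the usual way.

Our main result, Theorem 1, is that $\tilde O(w)$ suffices all the same. It applies whenever the goal is to estimate a function with values in a bounded metric space. Examples are conditional means, quantiles, variances, treatment effects and densities, and class labels observed through arbitrary noise. Up to logarithms and a constant factor in the error, a few unlabeled target examples give the guarantee that rejection sampling gives with the exact density ratio. Theorems 2--4 show that the target examples, the condition on the loss and the exhaustive search are each needed.

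Section 2 fixes the model, and Section 3 states the results. Section 4 proves the main theorem, and Section 5 concludes. The other proofs are in the appendices.

\subsection{Related Work}
An effective sample size of $n/w$ is known for particular models. Ma, Pathak and Wainwright \cite{MPW} proved it for kernel regression, where they also showed that constrained least squares is suboptimal. Amortila, Cao and Krishnamurthy \cite{ACK} proved it for square-loss regression over a finite class, with no amplification of sup-norm misspecification. There are sharp theories for parametric likelihoods \cite{Ge}, smoothness classes \cite{KM,Zam} and VC classes \cite{HK}. Within their models these results are finer than ours, but each relies on a specific empirical loss and complexity measure. We know of no earlier reduction with nearly linear overhead for arbitrary learners and noise. The rates of \cite{MPW,ACK,HK} for bounded ratios need no target data. Theorem 2 shows that this feature does not extend to general problems.

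A second line of work reweights the source. Guarantees there usually depend on the complexity of the density ratio or of a related function, even when the ratio is not estimated explicitly \cite{YW}. Discrepancy minimization \cite{MMR} avoids this by matching the two distributions only on the disagreements within a hypothesis class. Its difficulty, recently emphasized in \cite{Sta}, is that reweighting can increase the unobservable error of the best hypothesis. We overcome this by building, from the learner itself, a small class in which one member is accurate under all bounded reweightings at once.

Several of our tools are borrowed. Running a learner on many possible inputs to obtain a list is the method of \cite{HKLM,BLST}. Our analysis of the list uses smooth boosting \cite{Ser} and medians \cite{NY,Keg}. Lemma 3 is a relative-error version of the simulation arguments in \cite{TTV,GRSW}, proved by defensive forecasting \cite{VTS}. We combine scales by Lepski's method \cite{Lep}. The pairwise tests in Appendix 1 follow \cite{Bir,ACK}. The hidden sets in Appendices 2 and 3 descend from \cite{BU}, and Theorem 4 is in the spirit of the limits on noisy boosting in \cite{KS}.

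\section{Preliminaries}

\subsection{Definitions}
Let $\X$ and $\mathcal Y$ be measurable spaces of inputs and labels. Let $(\V,\rho)$ be a separable metric space of diameter at most $1$, and fix $p\ge1$. All functions and algorithms are assumed measurable.

\begin{definition}[Estimation problem]
A concept is a pair $c=(K,f)$, where $K(\cdot\mid x)$ is the distribution of the label at $x$ and $f:\X\to\V$ is the function to be estimated. The oracle $EX(c,D)$ returns $(x,y)$ with $x\sim D$ and $y\sim K(\cdot\mid x)$. The error of a hypothesis $h:\X\to\V$ is
$$error_D(h)=\E_{x\sim D}\,\rho(h(x),f(x))^p .$$
A problem is a class $\mathcal C$ of concepts.
\end{definition}

\noindent No relation between $K$ and $f$ is imposed, so $K$ may contain arbitrary nuisance parameters. PAC learning \cite{Val} is the case $\V=\{0,1\}$ and $y=f(x)$.

\begin{definition}[Learner]
A learner $\A$ maps $m$ labeled examples and a random seed to a hypothesis. Its risk $R_\A(c,D)$ is the expected value of $error_D$ when the examples come from $EX(c,D)$. The sample complexity $m(\eps)$ of $\mathcal C$ is the least $m\ge1$ for which some learner has risk at most $\eps$ for all $c\in\mathcal C$ and all $D$.
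\end{definition}

\begin{definition}[DA learner]
A DA learner receives labeled examples from $EX(c,P)$ and unlabeled examples from $Q$, and is judged by $error_Q$. We write $m_w(\eps)$ for the least $k\ge1$ such that $wk$ source examples and $k$ target examples suffice for expected error at most $\eps$, for all $c\in\mathcal C$ and all pairs with $Q\le wP$.
\end{definition}

\subsection{Assumptions}
The integer $w\ge1$ is given to the algorithm. The condition $Q\le wP$ says that the weight ratio of \cite{BU,PGL} is at least $1/w$. Our upper bounds allow it to fail.

\begin{definition}[Uncovered mass]
$\Delta=\sup_E\,\big(Q(E)-wP(E)\big)\in[0,1]$.
\end{definition}

\noindent Thus $\Delta=0$ when $Q\le wP$, and $\Delta$ is the total variation distance when $w=1$. Integrating over level sets gives
\begin{equation}\label{eq:layer}
\E_Q\,\varphi\le w\,\E_P\,\varphi+\Delta\sup\varphi\qquad\text{for all bounded }\varphi\ge0 .
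\end{equation}

We use Hoeffding's inequality and three Chernoff bounds for a binomial variable $Z$ of mean $\mu$: $\Pr(Z\le\mu/2)\le e^{-\mu/8}$, $\Pr(Z\ge2\mu)\le e^{-\mu/3}$, and $\Pr(Z\ge t)\le2^{-t}$ for $t\ge6\mu$. Throughout, $\eps\in(0,1/2]$, $\Lambda=\log_2(2w/\eps)$, and $C$ denotes a sufficiently large absolute constant.

\section{How much data does a covariate shift cost?}

\subsection{A Linear Law}

\begin{theorem}
Given $w$, $\eps$ and black-box access to a learner $\A$ that uses $m$ examples, there is a DA learner that uses at most $Cwm\Lambda^3$ source examples and $Cm\Lambda^3$ unlabeled target examples and has the following property. For every concept $c$ and all distributions $P,Q$, if $R_\A(c,D)\le\eps$ for every distribution $D\le2w\Lambda P$, then its output $\hat h$ satisfies
$$\E\,error_Q(\hat h)\le C^p(\eps+\Delta).$$
\end{theorem}

The proof occupies Section 4. The learner need not be distribution-free, since only bounded reweightings of the actual source matter. It need not be consistent either. If misspecification leaves it with an error floor, the shift multiplies that floor by a constant independent of $w$.

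Call an input $x_0$ \emph{uninformative} if $K(\cdot\mid x_0)$ is the same for all concepts in $\mathcal C$. The origin in a linear model with a fixed noise law is an example.

\begin{corollary}
Every problem satisfies $m_w(C^p\eps)\le C\Lambda^3m(\eps)$. Every problem with an uninformative input also satisfies $m_w(\eps)\ge m(2\eps)/3$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem 1. For the second, let $k=m_w(\eps)$. To learn under $D$, simulate the DA learner with $Q=D$ and $P=(1-1/w)\delta_{x_0}+D/w$. Examples at $x_0$ can be generated without data. Toss the $wk$ coins that choose between the two components of $P$, conditioned on choosing $D$ at most $2k$ times. This event has probability at least $1/2$, so conditioning at most doubles the expected error. Including the target sample, the simulation uses at most $3k$ examples. \qed
\end{proof}

\noindent For such a problem with $m(\eps)=\Theta(\eps^{-\kappa})$, the bound $(w/\eps)^\kappa$ is therefore replaced by $w\,m_w(\eps)=\tilde\Theta(w\eps^{-\kappa})$.

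\subsection{The Value of Unlabeled Target Data}
The worst-case cost has a threshold at about $m$ target examples. Up to logarithms, it is $wm$ above the threshold and $wm^2$ below it.

\begin{theorem}
\textup{(a)} The guarantee of Theorem 1 can be achieved with $Cwm^2\Lambda^3$ source examples and no target examples.

\textup{(b)} For every $\eps$ there is a constant $C_\eps$ such that the following holds for all integers $w\ge C_\eps$ and $k\ge25\ln w$. There is a problem with $\V=\{0,1\}$, four labels and $m(\eps)\le C_\eps k\ln k$, on which every DA learner with at most $wk^2/100$ source examples and at most $k/(25\ln w)$ target examples has expected error at least $1/200$ for some concept and some pair $Q\le wP$.
\end{theorem}

\noindent The proof is in Appendix 1. Even a shift of constant size can thus square the sample complexity, and unlabeled data alone can undo the damage.

\subsection{Which Losses Obey the Law}
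Let $\V$ now be finite, let hypotheses take values in a finite set of actions, and let $error_D(h)=\E_D\,\ell(h(x),f(x))$ for a loss $\ell$ with values in $[0,1]$. We assume that each value has an action of zero loss. Join two values by an edge if some action has zero loss on both. Call $\ell$ \emph{coherent} if, for each connected component, some action has zero loss on the whole component.

\begin{theorem}
For each such loss there are constants $C_\ell,c_\ell>0$ with the following properties.

\textup{(a)} If $\ell$ is coherent, every problem satisfies $m_w(C_\ell\eps)\le C\Lambda^3m(\eps)$.

\textup{(b)} Otherwise, for every $\kappa\ge2$ there is a problem with $m(\eps)=O_\kappa(\eps^{-\kappa})$ such that, for every $w\ge2$, every DA learner with at most $w^\kappa/2$ source examples and any fixed number of target examples has expected error at least $c_\ell$ for some concept and some pair $Q\le wP$.
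\end{theorem}

\noindent The proof is in Appendix 2. In case (b), the degree in the bound $m(\eps/w)$ of \cite{PGL} is optimal. Excess classification loss is an example: the conditional probabilities $0$ and $1$ are linked through $1/2$, but they share no optimal action.

\subsection{The Role of Computation}
Our reduction calls $\A$ exponentially many times. The next result shows that a black-box reduction cannot avoid this. As is usual in such bounds, the black box may depend on the concept. Theorem 1 holds for such boxes too.

\begin{theorem}
Let $\kappa\ge1$, and let $\lambda,w\ge6$ be integers. There is a distribution over tuples $(c,P,Q,\A)$ with $\V=\{0,1\}$ and $Q\le wP$, which may depend on the number of target examples, such that:
\begin{enumerate}
\item $\A$ accepts samples of every size $m$, and $R_\A(c,D)\le16\lambda m^{-1/\kappa}$ for all $D$.
\item Every algorithm that uses at most $(\lambda w/6)^\kappa$ source examples and at most $2^\lambda/8$ calls to $\A$ has expected target error at least $1/4$.
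\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix 3. For fixed $\kappa$ and constant error, Theorem 1 uses $\tilde O(w\lambda^\kappa)$ examples here. A reduction with polynomially many calls needs $\Omega((\lambda w)^\kappa)$ when $\lambda\gg\log w$, which is what the single call of \cite{PGL} uses.

\section{Rejection Sampling for Arbitrary Distributions}
We prove Theorem 1 with a rejection sampler that makes no attempt to approximate $Q$ in total variation. We first build a list of hypotheses, one of which is accurate outside a set of very small source mass. We do not know which one. We then reweight the source so that it dominates $Q$ on the regions where list members disagree. Finally, we train $\A$ on the reweighted source and output a list member close to the result.

A single list would cost an extra factor $1/\eps$. We avoid this by using one list for each scale of error. Large errors must be rare, but we will see that their lists are correspondingly short. Put
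$$\tau_j=2^{-j},\qquad \alpha_j=60\eps/\tau_j^p,$$
and let $J$ be the largest integer with $\alpha_J\le1/2$. Then $\tau_J^p<120\cdot2^p\eps$. If $J<1$, this shows that any hypothesis satisfies the theorem, so assume $J\ge1$. For $1\le j\le J$, set
$$b=wJ,\qquad \beta_j=\alpha_j/b,\qquad \delta=\eps^2,\qquad T=\lceil8\ln(b/\eps^3)\rceil .$$
We have $J\le\log_2(1/\eps)$ and $\beta_j\ge\eps/b$. It follows that $J\delta\le\eps$, that $T$ and $\ln(1/\beta_j)$ are $O(\Lambda)$, and that $e^{-T/8}\le\beta_j\delta$.

\subsection{Selecting Examples}
A \emph{row of width $b$} consists of $b+1$ independent source examples, numbered $0,\dots,b$. Given $a:\X\to[0,1]$, we scan examples $1,\dots,b$, accept each with probability $a(x)$, and select the first one accepted. If none is accepted, we select example $0$, the \emph{default}.

\begin{lemma}
For any width $b$, if $\bar a=\int a\,dP\le1/(2b)$, then the selected example is distributed as $EX(c,D_a)$, where
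$$\tfrac b2\,a\le\frac{dD_a}{dP}\le b+1 .$$
The event that the default is not selected has probability at most $b\bar a$ and is independent of example $0$.
\end{lemma}

\begin{proof}
The selection ignores labels, so their conditional law is unchanged. The density of the selected input is $a(x)\sum_{i=0}^{b-1}(1-\bar a)^i+(1-\bar a)^b$, and each power of $1-\bar a$ here lies in $[1/2,1]$. The last statement is a union bound over examples $1,\dots,b$. \qed
\end{proof}

A \emph{block} consists of $m$ rows of width $b=wJ$ and a seed for $\A$. Fix a scale $j$. Say that a hypothesis $g$ \emph{errs} at $x$ if $\rho(g(x),f(x))>\tau_j$. Call $\omega:\X\to[0,1/\beta_j]$ a \emph{weighting} if $\int\omega\,dP\le1$.

Select from each row of a block with $a=\beta_j\omega$, and let $g$ be the output of $\A$ on the selected examples. Lemma 1 applies because $b\bar a\le\alpha_j\le1/2$. Since $D_a\le2w\Lambda P$, Markov's inequality gives $\E\,D_a(g\text{ errs})\le\eps/\tau_j^p=\alpha_j/60$. Since also $dD_a/dP\ge\alpha_j\omega/2$, we obtain
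\begin{equation}\label{eq:weak}
\E\int_{\{g\text{ errs}\}}\omega\,dP\le\frac1{30}.
\end{equation}
On average, at most $\alpha_jm$ rows depart from their default. The selection therefore has a short description even though $\omega$ may not.

\subsection{A Short List of Candidates}
Define the \emph{median} of $g_1,\dots,g_T$ at scale $j$ as follows. Its value at $x$ is the first $g_t(x)$ that lies within $2\tau_j$ of more than $T/2$ of the values $g_s(x)$, or $g_1(x)$ if there is none. If fewer than $T/2$ of the $g_s$ err at $x$, such a value exists. It is then within $3\tau_j$ of $f(x)$, because two majorities intersect.

\begin{lemma}
From $8T$ blocks one can compute lists $H_1,\dots,H_J$ such that:
\begin{enumerate}
\item $\ln|H_j|=O(\alpha_jm\Lambda^2)$, and $|H_j|=1$ if $\alpha_jm<1/4$.
\item With probability at least $1-J\delta$, each $H_j$ contains a hypothesis $h_j^*$ for which $B_j=\{x:\rho(h_j^*(x),f(x))>3\tau_j\}$ satisfies $P(B_j)\le8\beta_j$.
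\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$ and drop the index. It suffices to bound the failure probability at this scale by $\delta$.

\smallskip\noindent\emph{Case $\alpha m\ge1/4$.} Choose $T$ of the blocks. In each of them choose one example per row, with at most $4\alpha m$ rows departing from the default, and run $\A$. Take the median of the $T$ outputs. Let $H$ contain the medians from all such choices. The number of choices within one block is
$$\sum_{i\le4\alpha m}\binom mi b^i\le\beta^{-4\alpha m}(1+b\beta)^m\le\beta^{-4\alpha m}e^{\alpha m}.$$
Hence $\ln|H|\le8T+T\alpha m(1+4\ln(1/\beta))=O(\alpha m\Lambda^2)$.

To show that $H$ has a good member, consider the following process. It knows $f$ and $P$ and is used only in the analysis. Start with $\omega_1\equiv1$ and visit the blocks in order, selecting with the current weighting $\omega_t$. Call a block \emph{good} if at most $4\alpha m$ rows depart from the default and the output $g$ satisfies $\int_{\{g\text{ errs}\}}\omega_t\,dP\le1/15$. Skip the other blocks. After a good block, set $g_t=g$ and
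$$\tilde\omega_t=\tfrac12\,16^{\one[g_t\text{ errs}]}\,\omega_t,\qquad \omega_{t+1}=\min(\tilde\omega_t,1/\beta).$$
Then $\int\tilde\omega_t\,dP\le\frac12(1+\frac{15}{15})=1$, so $\omega_{t+1}$ is a weighting. By \eqref{eq:weak} and Markov's inequality, each block is good with conditional probability at least $1-\frac12-\frac14=\frac14$. There are therefore $T$ good blocks, except with probability $e^{-T/4}\le\delta$. In that case the median of $g_1,\dots,g_T$ belongs to $H$.

Let $\mu(x)$ count the rounds $t\le T$ in which $g_t$ errs at $x$, and let $\nu(x)$ count those in which $\tilde\omega_t(x)>1/\beta$. Markov's inequality gives $\int\nu\,dP\le T\beta$. Each truncation divides the weight by at most $8$, so
$$16^{\mu(x)-\nu(x)}\,2^{-T}\le\omega_{T+1}(x)\le1/\beta\le2^{T/2}.$$
Thus $\mu\le\nu+3T/8$, and $P(\mu\ge T/2)\le P(\nu\ge T/8)\le8\beta$.

\smallskip\noindent\emph{Case $\alpha m<1/4$.} Let $H$ contain only the median of the outputs of $\A$ on the default examples of the first $T$ blocks. Let $G$ be the set of inputs at which such an output errs with probability greater than $1/4$. If $P(G)\ge\beta$, then $\omega=\one_G/P(G)$ is a weighting. Under this weighting all rows select their defaults with probability at least $3/4$, independently of the defaults and the seed. The left side of \eqref{eq:weak} would then be at least $3/16$, a contradiction. So $P(G)<\beta$.

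At each $x\notin G$, Hoeffding's inequality shows that at least $T/2$ outputs err with probability at most $e^{-T/8}\le\beta\delta$. By Markov's inequality, the set of such $x$ has mass at most $\beta$, except with probability $\delta$. \qed
\end{proof}

\subsection{Rescaling the Source}
We next construct a substitute for the density ratio. It loses a constant factor, but its additive error is of order $1/N$ rather than $1/\sqrt N$.

\begin{lemma}
Let $\mathcal E$ be a finite indexed family of subsets of $\X$, with weights $\pi(E)>0$ of sum at most $1/2$. Let $N\ge12\ln(2/\delta)$ be an integer. From $wN$ source inputs and at most $2N$ target inputs one can compute $r:\X\to[0,w]$ such that, with probability at least $1-3\delta$, we have $\int r\,dP\le5$ and
$$Q(E)\le3\int_Er\,dP+\frac6N\ln\frac1{\pi(E)\delta}+2\Delta\qquad\text{for all }E\in\mathcal E.$$
\end{lemma}

\begin{proof}
Add an index $0$ with $\pi(0)=1/2$. Each index $i$ holds a capital $Z_t(i)$, starting from $Z_0(i)=\pi(i)$. In round $t=1,\dots,wN$, put
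$$\varphi_t=\sum_{E\in\mathcal E}Z_{t-1}(E)\one_E-Z_{t-1}(0),\qquad G_t=\{\varphi_t>0\}.$$
Draw $x_t\sim P$ and a bit $\xi_t$ of mean $1/w$. If $\xi_t=1$, also draw $z_t\sim Q$. Define
$$(u_t,v_t)(E)=\big(\xi_t\one_E(z_t),\ \one_{E\cap G_t}(x_t)\big),\qquad (u_t,v_t)(0)=\big(\one_{G_t}(x_t),\ \xi_t\big),$$
and multiply each capital by $1+(u_t-v_t)/2$. The output is $r=\frac1N\sum_t\one_{G_t}$. More than $2N$ target inputs are requested with probability at most $e^{-N/3}\le\delta$, in which case we output $r=0$. We analyze the process without this cutoff.

In round $t$ the total capital $W_{t-1}$ changes by $\frac12\big(\xi_t\varphi_t(z_t)-\varphi_t^+(x_t)\big)$. Since $\varphi_t^+\le W_{t-1}$, inequality \eqref{eq:layer} bounds the conditional mean of this change by $\Delta W_{t-1}/(2w)$. Hence $\E W_{wN}\le e^{N\Delta/2}$. Except with probability $\delta$, every final capital is at most $e^{N\Delta/2}/\delta$.

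For $u,v\in\{0,1\}$ we have $(1+(u-v)/2)^{-1}\le1-u/3+v$. Let $\Gamma_t(i)$ be the sum over $s\le t$ of the conditional means of $u_s(i)/3-v_s(i)$. Then $\pi(i)e^{\Gamma_t(i)}/Z_t(i)$ is a supermartingale starting at $1$. Except with probability $\delta$, it ends at most $1/(\pi(i)\delta)$ for all $i$ simultaneously. Combining the two events gives
$$\Gamma_{wN}(i)\le\frac{N\Delta}2+2\ln\frac1{\pi(i)\delta}.$$
Finally, $\Gamma_{wN}(E)=N\big(Q(E)/3-\int_Er\,dP\big)$ and $\Gamma_{wN}(0)=N\big(\frac13\int r\,dP-1\big)$. The first identity gives the bound on $Q(E)$. The second gives $\int r\,dP\le3+\frac32+\frac12$. \qed
\end{proof}

\subsection{Proof of Theorem 1}

\subsubsection{Description of the Algorithm}
Let the integer $N$ be a sufficiently large constant times $m\Lambda^3$.
\begin{enumerate}
\item Compute the lists $H_1,\dots,H_J$ of Lemma 2.
\item Apply Lemma 3 to the sets $E_{j,h,h'}=\{x:\rho(h(x),h'(x))>8\tau_j\}$ for distinct $h,h'\in H_j$, with weights $1/(2J|H_j|^2)$. Let $r$ be the result.
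\item Draw $m+N$ fresh rows of width $w$, and select from them with $a=r/(10w)$. Train $\A$ on the first $m$ selected examples to obtain $g$. Let $\hat D$ be the empirical distribution of the other $N$ inputs.
\item For each $j$, choose $\hat h_j\in H_j$ to minimize $\hat D(F_{j,h})$, where $F_{j,h}=\{x:\rho(h(x),g(x))>4\tau_j\}$. Let $\hat h_0$ be any constant.
\item At input $x$, output $\hat h(x)=\hat h_j(x)$ for the largest $j\in\{0,\dots,J\}$ such that $\rho(\hat h_i(x),\hat h_{i-1}(x))\le33\tau_i$ for all $1\le i\le j$.
\end{enumerate}

\subsubsection{Correctness of the Algorithm}
Write $M_j=\{x:\rho(\hat h_j(x),f(x))>11\tau_j\}$. We first reduce the theorem to a bound on each $Q(M_j)$.

\begin{claim}
For any hypotheses $\hat h_1,\dots,\hat h_J$, the output of step 5 satisfies
\begin{equation}\label{eq:lepski}
error_Q(\hat h)\le88^p\Big(120\eps+\sum_{j=1}^J\tau_j^p\,Q(M_j)\Big).
\end{equation}
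\end{claim}

\begin{proof}
Fix $x$, and let $k\le J$ be largest with $x\notin M_0\cup\dots\cup M_k$. It exists because $M_0$ is empty. The condition of step 5 holds for all $i\le k$, as $11\tau_i+11\tau_{i-1}=33\tau_i$. Therefore
$$\rho(\hat h(x),f(x))\le11\tau_k+\sum_{i>k}33\tau_i\le44\tau_k .$$
If $k=J$, use $\tau_J^p<120\cdot2^p\eps$. Otherwise $x\in M_{k+1}$ and $44\tau_k=88\tau_{k+1}$. Integrating over $x\sim Q$ proves the claim. \qed
\end{proof}

Steps 1 and 2 fail with probability at most $(J+3)\delta\le4\eps$, which adds at most $4\eps$ to the expected error. Condition on successful outcomes of both. By Lemma 1, the distribution $D$ sampled in step 3 satisfies $r/20\le dD/dP\le2w$. In particular, $\E\,error_D(g)\le\eps$.

If $|H_j|>1$, then $\alpha_jm\ge1/4$, so $\ln(2J|H_j|^2/\delta)=O(\alpha_jm\Lambda^2)$. By the choice of $N$ and Lemma 3, for all $j$ and all $h,h'\in H_j$,
\begin{equation}\label{eq:dom}
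\frac{\ln|H_j|}N\le\frac{\alpha_j}J,\qquad Q(E_{j,h,h'})\le60\,D(E_{j,h,h'})+\frac{\alpha_j}J+2\Delta .
\end{equation}
This includes the case $h=h'$, where the set is empty.

Let $\gamma_j=D\{x:\rho(g(x),f(x))>\tau_j\}$. By Lemma 2, $D(B_j)\le16\alpha_j/J$ and $Q(B_j)\le8\alpha_j/J+\Delta$. The triangle inequality gives
\begin{equation}\label{eq:star}
D(F_{j,h_j^*})\le\gamma_j+16\alpha_j/J .
\end{equation}
For any fixed set $F$ we have $\E e^{-N\hat D(F)}\le e^{-ND(F)/2}$. By Jensen's inequality, conditionally on $g$,
$$\E\max_{h\in H_j}\Big(\tfrac12D(F_{j,h})-\hat D(F_{j,h})\Big)\le\frac{\ln|H_j|}N .$$
Since $\hat h_j$ minimizes $\hat D(F_{j,h})$, it follows that
\begin{equation}\label{eq:erm}
\E\big[D(F_{j,\hat h_j})\mid g\big]\le2D(F_{j,h_j^*})+2\alpha_j/J .
\end{equation}
The triangle inequality also gives $M_j\subseteq E_{j,\hat h_j,h_j^*}\cup B_j$ and $E_{j,\hat h_j,h_j^*}\subseteq F_{j,\hat h_j}\cup F_{j,h_j^*}$. With \eqref{eq:dom}--\eqref{eq:erm}, this yields
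$$\E\,Q(M_j)\le180\,\E\gamma_j+O(\alpha_j/J)+3\Delta .$$
It remains to substitute into \eqref{eq:lepski}. Summing a geometric series at each input gives $\sum_j\tau_j^p\gamma_j\le2\,error_D(g)$. Moreover, $\sum_j\tau_j^p\alpha_j/J=60\eps$ and $\sum_j\tau_j^p\le1$. Hence $\E\,error_Q(\hat h)\le88^p\cdot O(\eps+\Delta)$.

\subsubsection{Algorithm Complexity}
Step 1 uses $8Tm(b+1)=O(wm\Lambda^2)$ source examples. Step 2 uses $wN$ source inputs and at most $2N$ target inputs. Step 3 uses $(w+1)(m+N)$ source examples. The totals are $O(wm\Lambda^3)$ and $O(m\Lambda^3)$, which proves Theorem 1. The algorithm makes at most $8T(b+1)^m+1$ distinct calls to $\A$. \qed

\section{Conclusion}
For estimation under a bounded metric loss, a covariate shift of size $w$ costs at most a factor $\tilde O(w)$ in data, whatever the concept class, the noise and the density ratio. A factor $w$ is needed as soon as one input is uninformative. Larger costs do occur, and we have exhibited three causes: too few target examples, an incoherent loss, and a limited number of calls to the learner.

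We have not determined the optimal logarithmic factor. It also remains to identify the noise models in which the linear law can be attained in polynomial time. By Theorem 4, such algorithms must use more than black-box access to a learner.

\section*{Appendix 1: Proof of Theorem 2}

\begin{proof}[Part (a)]
Compute the lists of Lemma 2 and condition on its success. We replace steps 2--4 by a tournament at each scale with $|H_j|>1$. Let $L_j=\lceil C\alpha_jm\Lambda^2\rceil$. Draw one pool of $\max_j\lceil L_j/\beta_j\rceil=O(wm\Lambda^3)$ source inputs, with empirical distribution $\hat P$, and $L_j$ fresh blocks for each such scale. Since $\sum_j\alpha_j\le1$, the total is $O(wm^2\Lambda^3)$ examples.

Fix $j$ and drop the index. Call a pair $h,h'\in H$ \emph{contested} if $E=E_{j,h,h'}$ has $\hat P(E)\ge128\beta$. By the Chernoff bounds and a union bound, the following holds except with probability $\delta$. Every contested pair has $\hat P(E)/2\le P(E)\le2\hat P(E)$, and every other pair has $P(E)\le256\beta$.

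For a contested pair, let $z_1,\dots,z_L$ be the first $L$ pool inputs in $E$. Select from the $L$ blocks with $\omega=\one_E/(2\hat P(E))$, and let $g_1,\dots,g_L$ be the outputs of $\A$. Eliminate a member of the pair if its value at $z_i$ is more than $4\tau$ from $g_i(z_i)$ for at least $L/2$ indices $i$. Since every $z_i$ lies in $E$, at least one member is eliminated.

Consider a contested pair that contains $h^*$. Condition on which pool inputs lie in $E$, and suppose that $\hat P(E)$ is accurate as above. Then $\omega$ is a weighting, $P(E)\ge64\beta$, and the $z_i$ are independent with law $P(\cdot\mid E)$. By \eqref{eq:weak}, $g_i$ errs at $z_i$ with probability at most $4/30$. Also, $z_i\in B_j$ with probability at most $1/8$. Each index thus counts against $h^*$ independently, with probability below $1/3$, and this contest eliminates $h^*$ with probability at most $e^{-L/18}\le\delta/|H|$.

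Except with probability $2\delta$, then, the estimates are accurate and $h^*$ survives every contest. Let $\hat h_j$ be any survivor, or any list member if there is none. A survivor cannot be in a contested pair with $h^*$, so $P(M_j)\le264\beta_j$ and $Q(M_j)\le264\alpha_j/J+\Delta$. The same bound holds when $|H_j|=1$. Step 5 and \eqref{eq:lepski} finish the proof. \qed
\end{proof}

\begin{proof}[Part (b)]
We construct a problem that is learnable to error $O(\eps)$. Rescaling $\eps$ gives the statement. Let $w\ge200/\eps$ and
$$M=w^2k^4,\qquad L=\lceil2\eps^{-1}\log_2M\rceil,\qquad u=\lceil4k/\eps\rceil .$$
There are $2^k$ sets $S_\theta\subseteq\X=[M]$ with the following properties.
\begin{enumerate}
\item[(i)] $M/w\le|S_\theta|\le4M/w$ for every $\theta$.
\item[(ii)] Given any $L$ of the sets, fewer than $u$ points lie in at least $\eps L$ of them.
\item[(iii)] If $|G|\le M/25$, fewer than $8w$ of the sets have $|S_\theta\cap G|\ge M/(2w)$.
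\end{enumerate}
Indeed, put each point in each set independently with probability $2/w$. By the Chernoff bounds, the three properties fail with probabilities at most
$$2^{k+1}e^{-M/(4w)},\qquad 2^{kL}\big(M2^{-\eps L}\big)^u\le2^{-kL},\qquad 2^M\big(2^{k-M/(2w)}\big)^{8w}\le2^{-M},$$
whose sum is less than $1$.

A concept is indexed by $\theta$ and an arbitrary function $s:\X\to\{0,1\}$, and has $f=\one_{S_\theta}$. The label at $x$ is a pair of independent bits $(y,y')$. The bit $y$ has mean $\frac12+f(x)/(2\sqrt k)$. The bit $y'$ equals $s(x)$ if $f(x)=1$, and is a fair coin otherwise. A single label says little about $f(x)$, whereas repeated labels at the same input reveal it.

\smallskip\noindent\emph{Learning without shift.} Let $t=\lceil\log_2(2/\eps)\rceil$. Draw $O_\eps(k\ln k)$ examples, and let $F$ be the set of inputs seen at least $t$ times. With probability at least $1-\eps$, $F$ contains every point of mass above $\eps/u$. At a point of $F$, predict $1$ exactly when its first $t$ bits $y'$ agree. This is wrong with probability at most $\eps$.

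Let $D'$ be the unnormalized restriction of $D$ to $\X\setminus F$. By (ii), any $L$ of the sets have average $D'$-mass at most $2\eps$, so fewer than $L$ have mass above $2\eps$. With $O_\eps(k)$ more examples, estimate all these masses to within $\eps$, with failure probability $\eps$. Keep the sets whose estimate exceeds $3\eps$, together with the empty set. This leaves at most $L$ candidates, one of which differs from the true $S_\theta$ on $D'$-mass at most $4\eps$. For a candidate $S$,
$$D'(S\triangle S_\theta)-D'(S_\theta)=\E_D\big[\one_{S\setminus F}(x)(1-2f(x))\big],$$
and $\sqrt k(2y-1)$ is an unbiased estimate of $f(x)$. By Hoeffding's inequality, $O_\eps(k\ln L)=O_\eps(k\ln k)$ examples estimate all these quantities to within $\eps$, with failure probability $\eps$. Predicting with the best candidate outside $F$ gives risk $O(\eps)$.

\smallskip\noindent\emph{Hardness with shift.} Choose $\theta$ and $s$ uniformly. Let $P$ be uniform on $\X$, and let $Q$ be the equal mixture of $P$ and the uniform distribution on $S_\theta$. By (i), $Q\le wP$. If $\one_G$ has target error at most $1/100$, then $|S_\theta\cap G|\ge M/(2w)$ and $|G|\le M/50+4M/w\le M/25$. By (iii), each hypothesis achieves this for fewer than $8w$ values of $\theta$.

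The source inputs are distinct except with probability $10^{-4}$. At that cost we may replace all bits $y'$ by independent fair coins. Compare the resulting data with data whose inputs all come from $P$ and whose label bits are all fair. A source example contributes Kullback--Leibler divergence at most $4/(wk)$, and a target example at most $\ln w$. The mutual information $I$ between $\theta$ and the data is therefore at most $2k/25$. By the list form of Fano's inequality, the probability of target error at most $1/100$ is at most
$$\frac{I+\ln2}{\ln\big(2^k/(8w)\big)}\le\frac14 .$$
In the original experiment the error thus exceeds $1/100$ with probability more than $1/2$. \qed
\end{proof}

\section*{Appendix 2: Proof of Theorem 3}

\begin{proof}
Let $\ell_0$ be the least positive value of $\ell$. If there is none, the theorem is trivial.

(a) The values on which an action has zero loss lie in one component. Map the action to that component, or to an arbitrary one if there are no such values. A learner of risk $\eps$ then becomes a learner of risk $\eps/\ell_0$ for the component of $f(x)$, under the discrete metric. Apply Theorem 1, and replace each predicted component by an action that has zero loss on all of it. If $\eps/\ell_0>1/2$, the claim is trivial for large $C_\ell$.

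(b) Let $\V'$ be a minimal connected set of values with no common action of zero loss. It has at least three elements. Let $v_+$ and $v_-$ be two leaves of a spanning tree of $\V'$, and put $\V_0=\V'\setminus\{v_+,v_-\}$. By minimality, for each sign $\theta$ some action $a_\theta$ has zero loss on $\V_0\cup\{v_\theta\}$.

Take $\X=\mathbb N$. A concept consists of a sign $\theta$, a number $t\in(0,1/2]$ and any $f:\X\to\V_0\cup\{v_\theta\}$. Put $S=f^{-1}(v_\theta)$. With probability $t^\kappa$ the label is $2\theta$, which reveals $\theta$. Otherwise it is a sign, which equals $\theta$ on $S$ and has mean $-\theta t/(1-t)$ outside $S$. If $D(S)=\sigma$, these signs have overall mean $\theta(\sigma-t)/(1-t)$.

Without shift, let $\hat\theta$ be the revealed sign if there is one, and the majority sign otherwise. Output the constant action $a_{\hat\theta}$. Its error is at most $\sigma\one[\hat\theta\ne\theta]$. The risk is at most $\sigma e^{-m\sigma^2/8}$ if $\sigma\ge2t$, and at most $\sigma e^{-m(\sigma/2)^\kappa}$ if $\sigma<2t$. Both bounds are $O(m^{-1/\kappa})$.

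For the lower bound, take $t=1/w$ and a uniform $\theta$. Let $P$ be uniform on $[M]$, where $M$ is a large multiple of $w|\V_0|$. Partition $[M]$ uniformly at random into a set $S$ of size $M/w$ and equal parts carrying the values in $\V_0$. Let $Q$ be the equal mixture of $P$ and the uniform distribution on $S$. Then $Q\le wP$.

As $M\to\infty$, the source, target and test inputs are all distinct with probability tending to one. By symmetry, up to $o(1)$ in total variation, their locations are independent of $\theta$ and of their values, and the values are independent given $\theta$. With probability at least $1/2$ no label reveals $\theta$. On this event the labels are independent fair signs, because $P(S)=t$. The predicted action is then independent of the test value, which equals each element of $\V'$ with probability at least $1/(4|\V|)$. Every action has loss at least $\ell_0$ on some element of $\V'$, so the expected error is at least $\ell_0/(8|\V|)-o(1)$. \qed
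\end{proof}

\section*{Appendix 3: Proof of Theorem 4}

\begin{proof}
Put $n=(\lambda w/6)^\kappa$ and $t(m)=\lambda\min(m,n)^{1-1/\kappa}$. Then
$$t(m)\ge\lambda\qquad\text{and}\qquad t(m)\ge6\min(m,n)/w .$$
Let $P$ be uniform on $[M]$, where $M$ is a large multiple of $w$. Let $Q$ be uniform on a random subset $S$ of size $M/w$, and let $f=\theta\one_S$ for a fair bit $\theta$. Put $U=\lceil2t(n)\rceil$, and fill a table $\psi:[M]\times[U]\to[0,1]$ with independent uniform entries. The label at $x$ is $(u,\psi(x,u))$ for a uniform $u\in[U]$. On a sample of size $m$, the box $\A$ returns $f$ if the sample contains at least $t(m)$ distinct triples $(x,u,\psi(x,u))$ with $x\in S$. Otherwise it returns the zero function.

Let $\sigma=D(S)$. Until the threshold is reached, each example from $EX(c,D)$ adds a new such triple with probability at least $\sigma/2$. If $\sigma\ge4t(m)/m$, the risk is at most $\sigma e^{-\sigma m/16}\le16/m$. Otherwise it is at most $4t(m)/m\le4\lambda m^{-1/\kappa}$. This proves the first statement.

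For the second, run the algorithm against a box that always returns zero. Unseen entries of $\psi$ are continuous and independent of this run. Almost surely, then, every correct triple that it submits is one of its source examples. As $M\to\infty$, the memberships of the source inputs in $S$ are, up to $o(1)$ in total variation, independent bits of mean $1/w$ that are independent of everything the algorithm sees. A call of size $m$ contains at most $\min(m,n)$ source examples, so it would reach the threshold with probability at most $2^{-t(m)}\le2^{-\lambda}$.

The true run therefore coincides with this one except with probability $1/8+o(1)$. The output of this run is independent of $\theta$ and has expected target error $1/2$. The true run has expected error at least $1/2-1/8-o(1)$, which exceeds $1/4$ for large $M$. \qed
\end{proof}

\end{document}
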